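# Minimax Dynamic Average Tracking with Randomized Coordinate Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $K$ agents tracks the average of $N$-dimensional deterministic signals whose squared increments are at most $\epsilon$. Each agent reads, without noise, one uniformly random entry per iteration. If all agents read the same entry, every strategy has worst-case mean-square error at least $\epsilon N^2/4$. For independent draws and unrestricted messages, we prove that the minimax error at agent $k$ of any strongly connected network is

$$(1+o(1))\,\epsilon\Big(D_k^2+\frac{3}{\pi^2}\,\frac{N^2\log\min\{N,\sqrt K\}}{K}\Big)\qquad\text{as }K,N\to\infty,$$

where $D_k$ is the mean relay delay. We then allow each agent to communicate only about the entry it has drawn. On undirected regular networks with neighborhoods of size $d$ and spectral gap bounded away from zero, an algorithm that sends two scalars per iteration attains the same limit when $\min\{d,N\}\gg\sqrt{K\log K}$. On these networks it is also optimal within a factor $O(\log^2K)$ for every $d\le N$.

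**Index Terms:** dynamic average diffusion, coordinate updates, minimax estimation, multilevel methods, broadcast gossip.

## 1. INTRODUCTION AND MOTIVATION

Suppose that agent $k\in\{1,\dots,K\}$ receives a signal $r_{k,i}\in\mathbb R^N$ at time $i$, and that every agent needs the current average

$$\bar r_i=\frac1K\sum_{k=1}^K r_{k,i}.$$

This task is a building block of decentralized learning, where $r_{k,i}$ may be a local gradient or a vector of partial predictions. For large $N$, an agent cannot afford to evaluate or transmit the whole vector.

Ying, Yuan and Sayed [1] let each agent read one random entry per iteration and communicate about that entry only. Their algorithms store the latest reading of every entry and average the stored values. Independent draws appear in [1] as a difficulty, which is handled by a push-sum correction. The simulations there suggest that they are no worse than synchronized draws.

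We ask how small the error can be when the signals keep moving. Independent draws turn out to be much better than synchronized ones. Assume noiseless readings and $\|r_{k,i}-r_{k,i-1}\|^2\le\epsilon$, and put

$$L=\log\min\{N,\sqrt K\},\qquad c_\star=3/\pi^2 .$$

- With synchronized draws, the worst-case mean-square error is at least $\epsilon N^2/4$, however many agents there are (Lemma 1).
- With independent draws and unrestricted messages, the minimax error on every strongly connected network is asymptotic to $\epsilon(D_k^2+c_\star N^2L/K)$ (Theorem 1). The lower bound covers all strategies, including nonlinear ones.
- Under the communication rule of [1], on regular expanders with neighborhoods of size $d\le N$, the minimax error is $\epsilon N^2(d^{-2}+L/K)$ up to a factor $O(\log^2K)$. Two scalars per iteration attain the exact constant when $\min\{d,N\}\gg\sqrt{K\log K}$ (Theorem 2 and Corollary 1).

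In the last regime, a typical stored reading is about $N$ iterations old, yet the error corresponds to a delay of only $N\sqrt{c_\star L/K}$.

**Related works**: Three lines of research bear on these results.

1) *Dynamic averaging.* Dynamic average consensus is developed in [2], [3]. Block-wise versions appear in [1], [4], and an adaptive version in [5]. These papers study particular algorithms. The age of gossip [6] measures the staleness of individual sources. We know of no earlier minimax analysis of the model in [1].

2) *Estimation from sampled curves.* Cai and Yuan [7] showed that independent sampling times beat common ones when a mean curve is estimated from sparse noisy samples. With one derivative and boundedly many samples on each of $K$ curves, their integrated squared error is of order $K^{-2/3}$. Their lower bound, like the recent one in [8], assumes nonvanishing noise. Our readings are exact, the estimate is causal and pointwise, and it must be computed across a network.

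3) *Tools.* Inverse-probability weighting [9] of stored values underlies SAGA [10], SEGA [11] and the temporal estimator of [12]. Telescoping over scales comes from multilevel Monte Carlo [13], [14] and its randomized form [15]. Our averaging subroutine is a broadcast gossip [16], analyzed in the manner of [17]. The lower bound is a van Trees argument [18] built on a Stein kernel [19].

**Notation**: We write $r(n)$ for the $n$-th entry of $r$, $\|\cdot\|$ for the Euclidean norm, and $\|Z\|_{\rm rms}=(\mathbb E\|Z\|^2)^{1/2}$. A bar denotes an average over agents. The set $\mathcal N_k$ consists of $k$ and the agents that it hears. Logarithms are natural, and $u_+=\max\{u,0\}$. The letter $C$ denotes absolute constants that may change between occurrences. Throughout, $K,N\ge2$, $q=1/N$ and $\delta=\sqrt{\epsilon/N}$.

## 2. FORMULATION OF THE TRACKING PROBLEM

### 2.1. Signals and strategies

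**Assumption 1 (Signals).** The signals are fixed before the draws, vanish for $i\le0$, and satisfy $\|r_{k,i}-r_{k,i-1}\|^2\le\epsilon$.

Our lower bounds use only signals whose entries move by at most $\delta$ per iteration, which is the increment condition of [1, Corollary 1].

The network is fixed and strongly connected. At iteration $i\in\mathbb Z$, agent $k$ draws a uniform index $n_i^k\in\{1,\dots,N\}$ and reads $r_{k,i}(n_i^k)$. It then broadcasts a message, receives its neighbors' messages, and outputs $x_{k,i}$. Draws are independent over time. They are *synchronized* if $n_i^k$ does not depend on $k$, and *independent* if they are independent across agents.

A strategy is any measurable, possibly randomized, rule for the messages and outputs. It is *entry-wise* if a message sent upon drawing $n$ depends on the signals only through their $n$-th entries. The coordinate algorithms of [1] are entry-wise. For independent draws, define

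$$\mathcal R_k=\inf_{\rm strategies}\ \sup_{i}\ \sup_{\rm signals}\ \mathbb E\|x_{k,i}-\bar r_i\|^2 .$$

Let $\mathcal R_k^{\rm e}\ge\mathcal R_k$ be the same infimum over entry-wise strategies.

A reading taken by $\ell$ at time $j$ can first affect the output of $k$ at time $j+\tau_{\ell k}$, where $\tau_{\ell k}=(\operatorname{dist}(\ell,k)-1)_+$. The mean relay delay is $D_k=K^{-1}\sum_\ell\tau_{\ell k}$.

### 2.2. Review of the stored-reading strategy

Let $v_{k,i}(n)$ be agent $k$'s latest reading of entry $n$. Both coordinate algorithms of [1] are designed to agree on $\bar v_i$. For the ramp $r_{k,i}(n)=\delta i_+$, a stored value is on average $N-1$ iterations old, so

$$\|\mathbb E\bar v_i-\bar r_i\|^2\longrightarrow\epsilon(N-1)^2 .$$

This bias does not decrease with $K$. The proof of [1, Corollary 1] controls the disagreement among the iterates, and the lag must be added to that bound.

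## 3. SYNCHRONIZED RANDOM UPDATES

Under synchronized draws, no strategy can remove the lag. The same argument limits an agent with few neighbors.

**Lemma 1 (Unread entries).**

(a) With synchronized draws, every strategy has worst-case mean-square error at least $\epsilon N^2/4$ at every agent.

(b) With independent draws and $|\mathcal N_k|\le N$, we have $\mathcal R_k^{\rm e}\ge\epsilon N^2/(16|\mathcal N_k|^2)$.

**Proof**: Fix integers $i\ge u\ge1$. Give all agents the signal $r_{\ell,j}(n)=\delta\sigma_n(j-i+u)_+$, with independent fair signs $\sigma_n$. On an event of the draws for which the data of agent $k$ do not depend on $\sigma_n$, the conditional mean-square error in entry $n$ is at least $\delta^2u^2$.

For (a), take $u=N$. Entry $n$ is not drawn in the last $u$ iterations with probability $(1-q)^N\ge1/4$.

For (b), take $u=\lceil N/|\mathcal N_k|\rceil$. No member of $\mathcal N_k$ draws $n$ in the last $u$ iterations with probability at least $(1-q)^{2N}\ge1/16$.

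Summing over $n$ proves both claims, since the worst case is at least the average over the signs. ∎

## 4. INDEPENDENT RANDOM UPDATES

### 4.1. A first attempt at removing the lag

From now on the draws are independent, so unbiased local errors average out. The correction used in [10]–[12] multiplies the newest innovation by $N$:

$$v_{k,i-1}(n)+N\,\mathbb I[n_i^k=n]\,\big(r_{k,i}(n)-v_{k,i-1}(n)\big).$$

This is unbiased. On the ramp, however, its total variance tends to $\epsilon N(N-1)(2N-1)$. Averaging leaves an error of order $\epsilon N^3/K$.

A better correction uses all time scales. For $u\le N$, of order $Ku^2/N^2$ agents have read a given entry twice in the last $u$ iterations. Each has measured a change of size at most $\delta u$. Every dyadic scale between $\max\{1,N/\sqrt K\}$ and $N$ should therefore contribute a variance of order $\delta^2N^2/K$. There are about $L$ such scales.

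### 4.2. Two-reading correction

Let $0\le t<s$ be the ages of agent $k$'s two latest readings of entry $n$. Their joint law and the law of $t$ are

$$P(t,s)=q^2(1-q)^{s-1},\qquad \nu(t)=q(1-q)^t .$$

Put $B=\lceil N/\sqrt K\rceil$ and

$$\Psi(u,u')=c_\star\frac{\log(u'/u)}{(u'-u)^2},\qquad 0<u<u'.$$

Define the following quantities, with value zero outside the stated ranges:

$$\begin{aligned}
\psi_0(t,s)&=\int_t^{t+1}\!\!\int_s^{s+1}\Psi\,du'\,du, &&t<s,\quad B\le s<N,\\
\mu(t)&=\int_t^{t+1}\!\!\int_N^\infty\Psi\,du'\,du, &&0\le t<N,\\
\psi_1(t,s)&=\mu(t)\nu(s)-\mu(s)\nu(t), &&t<s .
\end{aligned}$$

We replace the stored value by the extrapolation

$$y_{k,i}(n)=r_{k,i-t}(n)+\frac{\psi_0(t,s)+\psi_1(t,s)}{P(t,s)}\big(r_{k,i-t}(n)-r_{k,i-s}(n)\big).\tag{1}$$

### 4.3. Special case with unrestricted messages

If all readings can be forwarded, agent $k$ outputs

$$x_{k,i}=\frac1K\sum_{\ell=1}^K y_{\ell,\,i-\tau_{\ell k}} .\tag{2}$$

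On the complete graph $D_k=0$, and (2) requires only that each agent broadcast its reading and its index.

### 4.4. Multilevel diffusion with entry-wise messages

**Assumption 2 (Topology).** The network is undirected and carries a symmetric doubly stochastic matrix $A=[a_{\ell k}]$. All entries, including the diagonal ones, are at most $1/d$, where $d\ge1$. The second largest eigenvalue is at most $1-\gamma$, where $0<\gamma\le1$.

Since readings are broadcast, agent $k$ can compute

$$\hat y_{k,i}=\sum_{\ell\in\mathcal N_k}a_{\ell k}y_{\ell,i}.$$

These vectors have average $\bar y_i$. Waiting for a given agent to speak about a given entry takes about $N$ iterations, which would restore the lag. We instead average short differences of $\hat y$ quickly, using few speakers, and long differences slowly, using many.

Set

$$J=\lceil 8\gamma^{-1}\log K\rceil,\qquad T_j=2^j\cdot128J\lceil N/d\rceil ,$$

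and let $M\ge0$ be the least integer with $T_M\ge N$. At every iteration each agent draws an independent *label*. It equals $j\in\{0,\dots,M\}$ with probability

$$\alpha_j=\tfrac1{16}\big(2^{-j/2}+2^{-(M-j)/2}\big).$$

These probabilities sum to less than $1/2$. The remaining probability goes to a label $*$.

*Jobs.* A level-$j$ job starts from vectors $z_k$ and occupies the next $T_j$ iterations. It has $J$ consecutive stages, of lengths

$$U_m=\Big\lfloor T_j\Big(\frac1{2J}+\frac\gamma{16}\big(1-\tfrac\gamma8\big)^m\Big)\Big\rfloor,\qquad 0\le m<J,$$

whose sum is at most $T_j$. Let $\xi_\ell(n)$ indicate that agent $\ell$ drew entry $n$ with label $j$ during stage $m$, in which case it broadcast $z_\ell(n)$. Put $p_m=1-(1-\alpha_jq)^{U_m}$. At the end of the stage,

$$z_k(n)\leftarrow z_k(n)+\frac1{2p_m}\sum_{\ell\in\mathcal N_k}a_{\ell k}\,\xi_\ell(n)\big(z_\ell(n)-z_k(n)\big).\tag{3}$$

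Write $z_k^{j,t}$ for the result of the level-$j$ job launched at time $t$.

*Slow recursion.* Jobs do not preserve the average exactly. To prevent their errors from accumulating, we also run a recursion that does. For $t$ a multiple of $T_M$, let $\xi^*_\ell(n)$ indicate that $\ell$ drew entry $n$ with label $*$ during $(t,t+T_M]$, in which case it broadcast $w_{\ell,t}(n)$. Entry by entry,

$$w_{k,t+T_M}=w_{k,t}+\frac12\sum_{\ell\in\mathcal N_k}a_{\ell k}\,\xi^*_k\xi^*_\ell\,(w_{\ell,t}-w_{k,t})+\hat y_{k,t+T_M}-\hat y_{k,t}.\tag{4}$$

---

**Algorithm 1 [Multilevel dynamic average diffusion at agent $k$]**

**Initialization:** all states are zero at times $i\le0$.

**Repeat for $i=1,2,\dots$:**

1. Draw an entry $n$ and a label. Broadcast them with $r_{k,i}(n)$ and the scalar that the label requests.
2. Apply (3) to every job whose stage ends at $i$. If $T_M$ divides $i$, compute $w_{k,i}$ by (4).
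3. For each $j$ such that $T_j$ divides $i$, launch a level-$j$ job. Its input is $\hat y_{k,i}-\hat y_{k,i-T_j}$ if $j<M$, and $w_{k,i}$ if $j=M$.
4. With $t_j=T_j(\lfloor i/T_j\rfloor-1)$, output

$$x_{k,i}=z_k^{M,t_M}+\sum_{j<M}\ \sum_{t\in T_j\mathbb Z\cap(t_{j+1},\,t_j]}z_k^{j,t}.\tag{5}$$

---

Every job in (5) has finished by time $i$. Each inner sum has one or two terms, because $t_j-t_{j+1}\in\{T_j,2T_j\}$.

**Remark:** The algorithm is entry-wise and sends two scalars, as does the push-sum algorithm of [1]. It adds a short label. It uses a common clock and the values $K,N,d,\gamma$, but needs no routing and no knowledge of $\epsilon$. It requires more memory than [1], since an agent stores two time-stamped readings per entry for each neighbor.

## 5. PERFORMANCE ANALYSIS

### 5.1. Accuracy of the two-reading correction

**Lemma 2 (Bias and variance).** Under Assumption 1, with $V=N(\sqrt{c_\star L}+C)$,

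$$\|\mathbb Ey_{k,i}-r_{k,i}\|\le\sqrt\epsilon\,N/\sqrt K,\qquad \|y_{k,i}-r_{k,i}\|_{\rm rms}\le\sqrt\epsilon\,V .$$

**Proof**: Expanding $(1-z)^{-2}$ gives $\int_0^1\log^2z\,(1-z)^{-2}dz=\pi^2/3$. The substitution $u=zu'$ then yields, for all $b,u'>0$,

$$\int_0^b\!\!\int_b^\infty\Psi\,du'\,du=1,\qquad \int_0^{u'}(u'-u)^2\Psi^2\,du=\frac{c_\star}{u'} .\tag{6}$$

In particular, $\mu$ is a probability distribution. We also use the function

$$F(z)=\int_1^\infty\Psi(z,u')\,du'=c_\star\Big(\frac{\log(1/z)}{1-z}+\frac{\log(1/(1-z))}{z}\Big),$$

which is square integrable on $(0,1)$. Scaling and the first identity in (6) give

$$\mu(t)=\int_{t/N}^{(t+1)/N}F,\qquad \sum_t\psi_0(t,s)=\int_{s/(s+1)}^1F\le\frac{C\log(2s)}s$$

for $t<N$ and $B\le s<N$. Hence

$$\sum_t\mu(t)^2\le C/N,\qquad\sum_{t<s}\psi_0(t,s)^2\le C.\tag{7}$$

*Bias.* Write $f(t)=r_{k,i-t}$. By antisymmetry,

$$\sum_{t<s}\psi_1(t,s)\big(f(t)-f(s)\big)=\sum_t\big(\mu(t)-\nu(t)\big)f(t).$$

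Therefore

$$\mathbb Ey_{k,i}=\sum_t\mu(t)f(t)+\sum_{t<s}\psi_0(t,s)\big(f(t)-f(s)\big).$$

Expand $f(0)-\mathbb Ey_{k,i}$ in the increments $f(b-1)-f(b)$. The coefficient vanishes for $b\ge N$. For $1\le b<N$ it equals

$$\sum_{t\ge b}\mu(t)-\sum_{t<b\le s}\psi_0(t,s)=1-\int_0^b\!\!\int_{\max\{b,B\}}^\infty\Psi\,du'\,du .$$

By (6), this is zero for $b\ge B$ and lies in $[0,1]$ otherwise. The bias is thus at most $(B-1)\sqrt\epsilon$.

*Second moment.* The ages have the same law for every entry. Minkowski's inequality gives

$$\|y_{k,i}-r_{k,i}\|_{\rm rms}\le\sqrt\epsilon\big(\sqrt{\mathbb Et^2}+\sqrt{E_0}+\sqrt{E_1}\big),\qquad E_j=\sum_{t<s}\frac{(s-t)^2\psi_j(t,s)^2}{P(t,s)} .$$

Here $\mathbb Et^2\le2N^2$. For $s<N$ we have

$$1/P(t,s)\le N^2e^{s/N}\le N^2(1+2s/N)\le3N^2 .$$

On the unit cell defining $\psi_0(t,s)$ we have $s-t\le u'-u+1$, so

$$(s-t)\psi_0(t,s)\le\iint_{\rm cell}(u'-u)\Psi+\psi_0(t,s).$$

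Apply Cauchy–Schwarz on each cell, and then (6) and (7):

$$\sqrt{E_0}\le N\Big(\int_B^N\Big(1+\frac{2u'}N\Big)\frac{c_\star}{u'}\,du'\Big)^{1/2}+CN\le N\sqrt{c_\star(L+2)}+CN .$$

Finally, $\nu(s)^2/P(t,s)=(1-q)^{s+1}$, and $\nu(t)^2/P(t,s)\le3$ for $s<N$. These bounds give $E_1\le CN^3\sum_t\mu(t)^2\le CN^2$. ∎

### 5.2. The minimax tracking error

**Theorem 1 (Exact limit on every network).** Under Assumption 1, with independent draws and unrestricted messages, every agent of every strongly connected network satisfies

$$C^{-1}\le\frac{\mathcal R_k}{\epsilon\,(D_k^2+c_\star N^2L/K)}\le C .$$

The ratio tends to $1$ as $\min\{K,N\}\to\infty$, uniformly over networks and agents. Strategy (2) attains this limit.

**Proof**: The terms of (2) are independent. By Lemma 2, its mean-square error is at most

$$\epsilon\Big[\Big(D_k+\frac N{\sqrt K}\Big)^2+\frac{V^2}K\Big]\le\epsilon\Big(\sqrt{D_k^2+c_\star N^2L/K}+\frac{CN}{\sqrt K}\Big)^2 .$$

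Since $L\ge\log\sqrt2$, this proves both upper bounds. We prove the lower bounds in five steps.

*Step 1: reduction to one entry.* Fix a large time $i$ and put independent priors on the entries. For entry $n$, let $f_1,\dots,f_K$ be random 1-Lipschitz functions on $[0,\infty)$ that vanish beyond $N$. Set

$$r_{\ell,\,i-\tau_{\ell k}-u}(n)=\delta f_\ell(u),\qquad u\ge0.$$

After time $i-\tau_{\ell k}$, continue the signal with slope $\delta\sigma$. Here $\sigma$ is a fair sign, common to all agents and independent of everything else. Then

$$\bar r_i(n)=\delta\big(\bar f(0)+\sigma D_k\big),$$

and agent $k$ has no information about $\sigma$.

Reveal all draws, all other entries and all randomness of the strategy. Call $u\ge0$ a *sampled age* of $\ell$ if $\ell$ drew $n$ at time $i-\tau_{\ell k}-u$. Summing over entries gives

$$\mathcal R_k\ge\epsilon\,(D_k^2+Q),\tag{8}$$

where $Q$ is the Bayes risk for estimating $\bar f(0)$ from the values of the $f_\ell$ at their sampled ages.

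First take $f_\ell(u)=\pm(N-u)_+$ with independent fair signs. Each sign is unobserved with probability at least $1/4$, so $Q\ge N^2/(4K)$. This settles the case of bounded $L$. It remains to construct priors with

$$Q\ge(1-o(1))\,c_\star N^2L/K\qquad\text{as }L\to\infty .\tag{9}$$

*Step 2: the prior.* Fix $\eta\in(0,1/4)$ and put $\Theta=N/\sqrt K$. Choose powers of two $b_0,X,R$ with

$$1\le\frac{b_0}{L\max\{1,\Theta\}}<2,\qquad \frac N{2L^2}<X\le\frac N{L^2},\qquad \frac N{2L}<R\le\frac NL .$$

For large $L$ we have $1\le b_0<X<R$, and

$$H:=\log(X/b_0)=L-O(\log L).$$

Let $[u]_a^b$ denote $u$ clipped to $[a,b]$. For $b\in\mathcal B=\{b_0,2b_0,4b_0,\dots,R\}$, define

$$e_b(u)=b\log\frac{2b}{[u]_b^{2b}},\qquad h_b=\frac{\mathbb I[b<X]}b,\qquad h(u)=\sum_bh_be_b(u)=\log\frac X{[u]_{b_0}^X}.$$

Each $e_b$ is 1-Lipschitz, equals $b\log2$ on $[0,b]$, and vanishes beyond $2b$.

Let $\phi(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Let $p(v)$ be the density proportional to $(1-v^2)^{\eta-1}$ on $(-1,1)$, and put

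$$\kappa(v)=\frac{1+2\eta}{2\eta}(1-v^2).$$

Under $p$,

$$\mathbb Ev^2=\frac1{1+2\eta},\qquad\mathbb E\kappa(v)=1,\qquad\frac{(\kappa p)'}p=-(1+2\eta)v .\tag{10}$$

Draw one common parameter $\theta$ with $\theta/\Theta\sim\phi$. Independently for each agent, draw independent variables $v\sim p$ and $\xi_b\sim\phi$, and set

$$z_b=\eta\xi_b+\theta\kappa(v)h_b,\qquad f(u)=(1-2\eta)\,v\,(X-u)_++\sum_{b\in\mathcal B}z_be_b(u).$$

Since $|\theta h_b|\le1/L$, we have $|z_b|\le2\eta$ for large $L$. The derivatives of the $e_b$ live on disjoint intervals, so $f$ is 1-Lipschitz.

*Step 3: a perturbation that the readings do not detect.* For each agent we construct, from its draws alone, a function

$$\chi(u)=\beta\,(X-u)_++\sum_b\omega_be_b(u)$$

that equals $h$ at every sampled age. Let $t<s<s'$ be the three smallest sampled ages. Coefficients that are not mentioned are zero.

(i) If $t\ge X$, take $\chi=0$.

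(ii) If $s\le X$ and $s'\ge2R$, take

$$\beta=\frac{h(t)-h(s)}{s-t},\qquad\omega_R=\frac{h(s)-\beta(X-s)}{R\log2}.$$

Then $\chi$ interpolates $h$ at $t$ and $s$, and both functions vanish beyond $2R$.

(iii) In all other cases, let $b_*$ be the largest $b\in\mathcal B$ with $2b\le s$.

- If $b_*$ exists and $t\le b_*$, take $\omega_b=h_b$ for $b>b_*$, and $\omega_{b_*}=(h(t)-h(2b_*))/(b_*\log2)$. Then $\chi=h(t)$ on $[0,b_*]$, and $\chi=h$ on $[2b_*,\infty)$.
- Otherwise take $\omega_b=h_b\,\mathbb I[2b>t]$. Then $\chi=h$ on $[t,\infty)$.

We claim that

$$0\le\mathbb E\chi(0)\le\frac{H+1}{L^2},\qquad\mathbb E\beta^2\le\frac{H/c_\star+C}{N^2},\qquad\mathbb E\sum_b\omega_b^2\le\frac C{N^2}.\tag{11}$$

In case (ii), $\chi(0)=h(t)+\beta t\in[0,H+1]$, because $|h'(u)|\le1/u$. In case (iii), $\chi(0)\in[0,H]$. Since $\mathbb P(t<X)\le X/N\le L^{-2}$, the first claim follows.

For the second claim, $\beta$ vanishes unless $b_0<s\le X$. For $t\ge1$ it is at most $\log(s/t)/(s-t)$, which decreases in $t$. Thus

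$$\sum_{t<s}\Big(\frac{h(t)-h(s)}{s-t}\Big)^2\le\frac{\log^2s}{s^2}+\int_0^s\frac{\log^2(s/u)}{(s-u)^2}\,du=\frac{\log^2s}{s^2}+\frac1{c_\star s}.$$

Now sum over $b_0<s\le X$ and use $P(t,s)\le N^{-2}$.

For the third claim, note that $\sum_{t<s\le X}h(s)^2\le CX^2$. Case (ii) therefore contributes at most

$$C(X/R)^2(\mathbb E\beta^2+N^{-2})\le CN^{-2}.$$

In case (iii), put $\hat s=[s]_{b_0}^R$. In its first branch $b_*\ge\hat s/4$. In its second branch, either $s<2b_0$ or $t>b_*>s/4$, so $\max\{t,b_0\}\ge\hat s/4$. In both branches,

$$\sum_b\omega_b^2\le C\,\frac{(1+h(t)-h(s))^2}{\hat s^2}.$$

With $m=\min\{s,X\}$, we also have

$$\sum_{t<m}(1+h(t)-h(s))^2\le\sum_{t<m}\Big(1+\log\frac m{\max\{t,1\}}\Big)^2\le Cm .$$

If $s\le X$, case (iii) requires $s'<2R$. Given $(t,s)$, this has probability at most $2R/N\le2/L$. The contribution of case (iii) is consequently at most

$$\frac C{N^2L}\sum_{s\le X}\frac s{\hat s^2}+\frac{CX}{N^2}\sum_{s>X}\frac{(1-q)^{s-1}}{\hat s^2}\le\frac C{N^2}\Big(\frac{1+H}L+1+\frac{XN}{R^2}\Big)\le\frac C{N^2}.$$

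This proves (11).

*Step 4: integration by parts.* Condition on the draws. Let $\rho$ be the joint density of $\theta$ and the variables $(v,z)$ of all agents. Let $\partial_\ell$ be the derivative in agent $\ell$'s variables along the constant direction

$$\dot v=-\beta',\qquad\dot z_b=h_b-\omega_b,\qquad\text{where }\beta'=\beta/(1-2\eta).$$

Along this direction $f_\ell$ changes at rate $h-\chi_\ell$, so no reading changes. Define

$$S=\frac1\rho\Big(\partial_\theta\rho+\sum_\ell\partial_\ell\big(\kappa(v_\ell)\rho\big)\Big).$$

The functions $\phi$ and $\kappa p$ are absolutely continuous and vanish at $\pm1$. Each derivative above therefore integrates to zero along the lines in its own direction. Step 5 shows that each, divided by $\rho$, is square integrable.

A square-integrable estimator $\hat f$ is constant along all these lines, including the $\theta$-lines at fixed $(v,z)$. Fubini's theorem gives $\mathbb E[\hat fS]=0$.

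The target $\bar f(0)$ is linear in $(v,z)$, and $\partial_\ell\bar f(0)=(H-\chi_\ell(0))/K$. Integrate by parts, use $\mathbb E\kappa=1$, and average over the draws. This gives $\mathbb E[\bar f(0)S]=-(H-\mathbb E\chi(0))$. By Cauchy–Schwarz,

$$Q\ge\frac{(H-\mathbb E\chi(0))^2}{\mathbb ES^2}.\tag{12}$$

*Step 5: the variance of $S$.* Put $\zeta_b=\phi'(\xi_b)/(\eta\phi(\xi_b))$. These variables are centered, have variance $\pi^2/\eta^2$, and are independent of each other and of $(\theta,v)$. Agent $\ell$ contributes $-\kappa\sum_bh_b\zeta_b$ to $\partial_\theta\log\rho$. By (10),

$$\frac{\partial_\ell(\kappa\rho)}\rho=(1+2\eta)\beta'v+\beta'\theta\kappa\kappa'\sum_bh_b\zeta_b+\kappa\sum_b(h_b-\omega_b)\zeta_b .$$

The terms $\kappa\sum_bh_b\zeta_b$ cancel. Hence $S=S_0+\sum_\ell S_\ell$, where $S_0$ is the score of the prior of $\theta$ and

$$S_\ell=(1+2\eta)\beta'v+\kappa\sum_b\big(\beta'\theta\kappa'h_b-\omega_b\big)\zeta_b .$$

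Given $\theta$ and the draws, $S_1,\dots,S_K$ are independent and centered. Moreover, $\mathbb ES_0^2=\pi^2K/N^2$ and $\theta^2\sum_bh_b^2\le2/L^2$. From (10) and (11),

$$\mathbb ES^2\le\frac K{N^2}\Big(\frac{1+2\eta}{(1-2\eta)^2}\,\frac H{c_\star}+C_\eta\Big),$$

where $C_\eta$ depends only on $\eta$. Substitute this into (12), let $L\to\infty$, and then let $\eta\to0$. We obtain (9), which together with (8) completes the proof. ∎

### 5.3. Performance of Algorithm 1

**Lemma 3 (Accuracy of a job).** Let Assumption 2 hold. Suppose that the inputs $z_k$ of a level-$j$ job are determined at its launch time $t$, and put $Z^2=K^{-1}\sum_k\mathbb E\|z_k-\bar z\|^2$. Then, for every $k$,

$$\|z_k^{j,t}-\bar z\|_{\rm rms}\le\Big(1+\frac{16}\gamma\sqrt{\frac N{\alpha_jT_j}}\Big)\frac Z{\sqrt K}.$$

**Proof**: The parameters satisfy

$$\alpha_jT_j\ge2^{j/2}\cdot8JN/d,\qquad U_m\ge\max\Big\{\frac{T_j}{4J},\ \frac{\gamma T_j}{32}\big(1-\tfrac\gamma8\big)^m\Big\}.\tag{13}$$

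The variables $\xi_\ell(n)/p_m-1$ are centered, independent across agents, and independent of the past. Their variance is

$$\sigma_m^2=\frac1{p_m}-1\le\frac N{\alpha_jU_m}\le\frac d2 .$$

Fix an entry. Collect its values before stage $m$ in $z_m\in\mathbb R^K$, and let $\tilde z_m$ be the centered vector. Put $\mathcal E=z_m^{\mathsf T}(I-A)z_m$, so that $\mathcal E\ge\gamma\|\tilde z_m\|^2$. Update (3) reads

$$z_{m+1}=\tfrac12(I+A)z_m+e,$$

where, conditionally on the past, $e$ is centered and

$$\mathbb E\|e\|^2=\frac{\sigma_m^2}4\sum_{k,\ell}a_{\ell k}^2(z_{m,\ell}-z_{m,k})^2\le\frac{\sigma_m^2}{2d}\,\mathcal E\le\frac{\mathcal E}4,$$

$$\mathbb E\bar e^{\,2}=\frac{\sigma_m^2}{4K^2}\|(I-A)z_m\|^2\le\frac{\sigma_m^2}{K^2}\|\tilde z_m\|^2 .$$

The spectrum of $(I+A)/2$ lies in $[0,1]$, so $\|\tfrac12(I+A)\tilde z_m\|^2\le\|\tilde z_m\|^2-\mathcal E/2$. It follows that

$$\mathbb E\|\tilde z_m\|^2\le(1-\gamma/4)^m\,\mathbb E\|\tilde z_0\|^2,\qquad\mathbb E\|\tilde z_J\|^2\le K^{-2}\,\mathbb E\|\tilde z_0\|^2 .$$

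The averages $\bar z_m$ form a martingale. Using (13) and $1-\gamma/4\le(1-\gamma/8)^2$, we get

$$\mathbb E(\bar z_J-\bar z_0)^2\le\frac{\mathbb E\|\tilde z_0\|^2}{K^2}\sum_m\sigma_m^2\big(1-\tfrac\gamma4\big)^m\le\frac{256N}{\gamma^2\alpha_jT_j}\cdot\frac{\mathbb E\|\tilde z_0\|^2}{K^2}.$$

The sum of $\mathbb E\|\tilde z_0\|^2$ over the entries is $KZ^2$. The triangle inequality finishes the proof. ∎

**Theorem 2 (Tracking with two scalars).** Under Assumptions 1 and 2, with independent draws, Algorithm 1 satisfies, for every $k$ and $i$,

$$\|x_{k,i}-\bar r_i\|_{\rm rms}\le\sqrt\epsilon\left[N\sqrt{\frac{c_\star L}K}+\frac C{\gamma^3}\Big(\frac N{\sqrt K}+\Big\lceil\frac Nd\Big\rceil\log K\Big)\right].$$

**Proof**: The vectors $y_{\ell,i}$ are independent across agents, and $\sum_\ell a_{\ell k}^2\le1/d$. Lemma 2 therefore gives

$$\Big\|\hat y_{k,i}-\sum_\ell a_{\ell k}r_{\ell,i}\Big\|_{\rm rms}\le\sqrt\epsilon\Big(\frac N{\sqrt K}+\frac V{\sqrt d}\Big).$$

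Since $d\le K$, it follows that for every $T\ge1$,

$$\|\hat y_{k,i}-\hat y_{k,i-T}\|_{\rm rms}\le\sqrt\epsilon\,(T+W),\qquad W=CN\sqrt{(\log K)/d}.\tag{14}$$

The exchange in (4) is symmetric, so $\bar w_t=\bar y_t$ at all multiples of $T_M$. If every job returned the exact average of its inputs, (5) would telescope to $\bar y_{t_0}$. Since $i-t_0<2T_0$, Lemma 2 gives

$$\|\bar y_{t_0}-\bar r_i\|_{\rm rms}\le\sqrt\epsilon\Big(2T_0+\frac{N+V}{\sqrt K}\Big).\tag{15}$$

It remains to add the errors of the jobs. We use the triangle inequality, so no independence between jobs is needed.

*Levels $j<M$.* Here $T_j<N$ and $T_M<2N$. By Lemma 3 and (14), one job has error at most

$$\frac{17\sqrt\epsilon}{\gamma\sqrt K}\Big(\sqrt{\frac{NT_j}{\alpha_j}}+W\sqrt{\frac N{\alpha_jT_j}}\Big)\le\frac{C\sqrt\epsilon\,N}{\gamma\sqrt K}\big(2^{-(M-j)/4}+2^{-j/4}\big).$$

The first term uses $\alpha_j\ge2^{-(M-j)/2}/16$. The second uses (13) and $J\ge\log K$. At most two jobs per level enter (5), so these levels contribute at most $C\sqrt\epsilon N/(\gamma\sqrt K)$ in total.

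*Level $M$.* For one entry, the exchange in (4) multiplies the vector of agent values by a random matrix $G$. This matrix is symmetric, has spectrum in $[0,1]$, and is independent of $w_t$. Each $\xi_\ell^*$ equals one with probability $p_*\ge1-e^{-1/2}>1/3$, and

$$\mathbb EG=I-\tfrac12p_*^2(I-A).$$

For centered $z$, therefore,

$$\mathbb E\|Gz\|^2\le z^{\mathsf T}(\mathbb EG)z\le(1-\gamma/18)\|z\|^2 .$$

Let $Z_t$ be the quantity $Z$ of Lemma 3 for the inputs $w_{k,t}$. Then $Z_0=0$, and (14) gives

$$Z_{t+T_M}\le(1-\gamma/36)Z_t+\sqrt\epsilon\,(T_M+W).$$

We have $T_M\le2N+T_0$ and $W\le C(N+N(\log K)/d)\le C(N+T_0)$. Hence $Z_t\le C\sqrt\epsilon(N+T_0)/\gamma$ for all $t$. Since $\alpha_MT_M\ge N/16$, Lemma 3 bounds the error of the level-$M$ job by

$$\frac{C\sqrt\epsilon\,(N+T_0)}{\gamma^2\sqrt K}.$$

Add both contributions to (15), and use $T_0\le C\gamma^{-1}\lceil N/d\rceil\log K$. ∎

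## 6. EFFECT OF TOPOLOGY

**Corollary 1 (Regular expanders).** Let Assumptions 1 and 2 hold with $|\mathcal N_k|=d$ for all $k$ and with $\gamma\ge\gamma_0>0$. Let the draws be independent.

(a) If $d\le N$, then

$$C^{-1}\epsilon N^2\Big(\frac1{d^2}+\frac LK\Big)\le\mathcal R_k^{\rm e}\le C\gamma_0^{-6}\,\epsilon N^2\Big(\frac{\log^2K}{d^2}+\frac LK\Big).$$

(b) If $\gamma_0$ is fixed and $\min\{d,N\}/\sqrt{K\log K}\to\infty$, then

$$\mathcal R_k^{\rm e}\sim\mathcal R_k\sim\frac3{2\pi^2}\,\frac{\epsilon N^2\log K}K .$$

Algorithm 1 attains the upper bounds in both parts.

**Proof**: The lower bound in (a) combines Lemma 1(b) with Theorem 1. The upper bound is Theorem 2 with $\lceil N/d\rceil\le2N/d$.

In (b) we have $K\to\infty$, and eventually $L=\frac12\log K$. Also,

$$\lceil N/d\rceil\log K\le\frac{2N\log K}{\min\{d,N\}}=o\big(N\sqrt{L/K}\big).$$

Theorem 2 therefore matches the lower bound of Theorem 1. ∎

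Within this class, and up to logarithmic factors, the error falls like $d^{-2}$ until $d$ reaches $\sqrt K$. In the regime of part (b), neither longer messages nor additional links improve its leading term.

## 7. CONCLUSION AND FUTURE WORKS

For noiseless readings of signals with bounded increments, we determined the asymptotic minimax tracking error under independent coordinate draws and unrestricted messages on every strongly connected network. On sufficiently dense expanders, and for sufficiently large $N$, two scalars about the drawn entry attain that error. In this regime, independent draws beat synchronized draws by a factor of order at least $K/\log K$.

Three questions remain open. The first is to close the factor $\log^2K$ in Corollary 1(a). The second is to determine $\mathcal R_k^{\rm e}$ on networks with a small spectral gap, where we do not claim that Theorem 2 is sharp. The third is whether $O(N)$ memory per agent suffices. The lower-order constants in Algorithm 1 have not been optimized, and we have not evaluated it numerically.
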